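\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\def \bE {\mathbb{E}}
\def \bN {\mathbb{N}}
\def \bP {\mathbb{P}}
\def \bR {\mathbb{R}}
\def \cA {\mathcal{A}}
\def \cD {\mathcal{D}}
\def \cG {\mathcal{G}}
\def \cH {\mathcal{H}}
\def \cN {\mathcal{N}}
\def \cR {\mathcal{R}}
\def \cX {\mathcal{X}}
\def \sA {\mathsf{A}}
\def \sW {\mathsf{W}}
\def \Ba {{\boldsymbol{a}}}
\def \Bb {{\boldsymbol{b}}}
\def \Be {{\boldsymbol{e}}}
\def \Bs {{\boldsymbol{s}}}
\def \Bu {{\boldsymbol{u}}}
\def \Bv {{\boldsymbol{v}}}
\def \Bz {{\boldsymbol{z}}}
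\def \Bo {{\boldsymbol{0}}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Universality threshold and prompt length bounds for untrained recurrent networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study whether a recurrent network in which nothing is trained can be made to compute a given function by a prompt, that is, a prefix fed through its ordinary input. Universality under prompting was known for recurrent networks with hand-designed weights. In this paper, we settle the question for wide tanh networks whose internal and readout weights are all independent Gaussians, and show that the threshold is exactly the edge of chaos. In the chaotic phase, binary prompts make the network approximate any continuous causal operator on a finite horizon, uniformly and with high probability. In the ordered phase, universality fails even for real-valued prompts of unlimited length. At the critical point, real-valued prompts are universal, whereas prompts over a finite alphabet, of length independent of the width, are not. For networks without biases, the threshold is spectral radius one. We also show that, in the chaotic phase, our binary prompts have optimal length on finite query sets, up to a constant factor, as the error tends to zero.
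\end{abstract}

\section{Introduction}

\IEEEPARstart{R}{ecurrent} networks with random weights are the basis of reservoir computing \cite{jaeger2001,maass2002}. Their approximation theory \cite{grigoryeva2018,gonon2023,li2022} assumes that at least the readout is fitted to the target. Prompting offers a way to dispense with fitting altogether. The model is frozen, and the task is selected by a fixed sequence that is read before the query. Transformers \cite{petrov2024a} and recurrent networks \cite{petrov2024b} can be universal approximators in this sense. However, the weights in these results are designed so that the network interprets the prompt as a description of the target. This leaves open whether universality under prompting is a property of special recurrent networks or of typical ones. It is the recurrent case of the question of \cite{englert2022}, whether networks with random weights can be reprogrammed \cite{elsayed2019} through their input.

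We consider the standard random recurrent network
\begin{equation}\label{network}
\begin{cases}
\Bs_t=\phi(gW\Bs_{t-1}+V\Bu_t+\beta\Bb),\quad \Bs_0=\Bo,\\
y_t=\Ba\cdot\Bs_t,
\end{cases}
\end{equation}
with $\phi=\tanh$, inputs $\Bu_t\in[-1,1]^d$ and states $\Bs_t\in\bR^n$. The entries of $W$ and $\Ba$ are $N(0,1/n)$, those of $V$ and $\Bb$ are $N(0,1)$, and all are independent. The gain $g>0$ is the limiting spectral radius of $gW$, and $\beta\ge0$ is the scale of the biases. Mean-field theory \cite{sompolinsky1988,molgedey1992,poole2016} associates with $(g,\beta)$ a number $\chi$, defined in (\ref{chi}), which is the growth factor of small squared perturbations. The network is called ordered if $\chi<1$ and chaotic if $\chi>1$. The curve $\chi=1$ is the edge of chaos, which has long been linked to computational power \cite{bertschinger2004}. When $\beta=0$, the three cases are $g<1$, $g>1$ and $g=1$.

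In this paper, we determine for every $(g,\beta)$ whether the network (\ref{network}) is universal under prompting. If $\chi>1$, it is universal with prompts over two letters (Theorem \ref{chaotic}), and each letter of the prompt buys a constant number of bits of the output (Theorem \ref{length}). If $\chi=1$, it is universal with real-valued prompts (Theorem \ref{critical}), but not with any finite alphabet (Theorem \ref{finite critical}). If $\chi<1$, it is not universal, even when the prompt may be arbitrarily long compared with the width (Theorem \ref{ordered}).

The closest results are \cite{petrov2024b,hsu2026,williams2025}. The recurrent networks of \cite{petrov2024b} have hand-set weights. The paper \cite{hsu2026} proves universal approximation for random transformers with soft prompts (see also \cite{liu2026} on fixed transformers). There, attention gives the query direct access to every token of the prompt, whereas a recurrent network must carry the prompt in its state. The paper \cite{williams2025} shows that recurrent networks with random weights approximate finite-time trajectories when the bias and the initial value of each neuron can be chosen. In our setting no neuron can be addressed individually. The only control is a single input coordinate, used for a number of steps that does not depend on the width. To our knowledge, neither universality nor a threshold for it was known in this setting.

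Our proofs use several known tools. The Gaussian process limit of recurrent networks is due to \cite{yang2019}, the conditioning argument behind it to \cite{bolthausen2014}, and the analysis of variance and correlation maps to \cite{poole2016,daniely2016,hayou2019}. That chaos helps to steer a system is a classical idea in control \cite{shinbrot1990}. At the critical point we use the scheme of \cite[Theorem III.5]{li2022}, in which a class of integrals is shown to be dense by duality and is then realized by a law of large numbers with sample-dependent coefficients. Here the coefficients are the letters of the prompt. They enter the network nonlinearly, and the main work is to control this nonlinearity.

\subsection{Notations}

Let $U=[-1,1]^d$. A \emph{word} is a finite sequence of \emph{letters} from $U$. We write $|w|$ for the length of a word, $wx$ for concatenation, $x_{1:i}$ for the first $i$ letters of $x$, and $\Bo^j$ for $j$ zero letters. The disjoint union $\cX_m=U\sqcup\dots\sqcup U^m$ is the compact set of nonempty words of length at most $m$. The space $C(\cX_m)$ carries the sup-norm $\|\cdot\|_\infty$. We use $\|\cdot\|_2$ for Euclidean and operator norms, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ for the $L^2$ norm and inner product of random variables. Measures on spaces of words are finite and signed, and $Z$ denotes a standard Gaussian variable. The parameters $g,\beta,d$ are fixed. Positive constants $c,C$ may depend on them and change from line to line, but never depend on $n$.

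\section{Prompted networks and their infinite-width limit}

Let $\Phi_\Bu(\Bz)=\phi(gW\Bz+V\Bu+\beta\Bb)$. For a word $w$, let $\Phi_w$ be the composition of these maps along $w$, and set $\Bs(w)=\Phi_w(\Bo)$ and $y(w)=\Ba\cdot\Bs(w)$. A continuous causal operator on the horizon $m$ assigns to each time $t\le m$ a continuous function of the first $t$ inputs. It is therefore the same thing as a function $F\in C(\cX_m)$.

\begin{definition}[Universality under prompting]\label{def universal}
Let $\cA\subseteq U$ be an alphabet. The network (\ref{network}) is \emph{$\cA$-universal} if, for any $m\in\bN$, $F\in C(\cX_m)$ and $\epsilon,\delta\in(0,1)$, there is $T\in\bN$ with the following property. For all sufficiently large $n$, with probability at least $1-\delta$, some word $p$ over $\cA$ with $|p|\le T$ satisfies
\begin{equation}\label{goal}
\sup_{x\in\cX_m}|y(px)-F(x)|\le\epsilon.
\end{equation}
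\end{definition}

\begin{remark}
The prompt $p$ depends on the weights and on $F$, but not on the query $x$. The query ranges over all of $\cX_m$ even if $\cA$ is finite. By a union bound over a finite net, one realization of an $\cA$-universal network serves all targets in a given compact subset of $C(\cX_m)$.
\end{remark}

We will use three standard facts about centered Gaussian variables.
\begin{enumerate}[label=\textnormal{(G\arabic*)},parsep=0pt,leftmargin=*]
\item Let $\psi:\bR^2\to\bR$ be smooth with bounded derivatives. By Gaussian interpolation, $\bE\psi(h,h')$ is a Lipschitz function of the covariance matrix of $(h,h')$. Its derivative in the covariance $\bE hh'$ is $\bE\partial_1\partial_2\psi(h,h')$, and its derivative in the variance of $h$ is $\frac12\bE\partial_1^2\psi(h,h')$.

\item If $X$ is a separable Gaussian process whose metric $\|X(x)-X(x')\|$ has covering numbers $\cN(\cdot)$, then Dudley's bound \cite[Section 1.3]{adler2007} gives
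\[
\bE\sup_{\|X(x)-X(x')\|\le r}|X(x)-X(x')|\le C\int_0^r\sqrt{\log\cN(t)}\,dt.
\]
Call a family of Gaussian processes on $\cX_m$ \emph{regular} if the variances are uniformly bounded and the maps $x\mapsto X(x)\in L^2$ are uniformly Lipschitz on each $U^t$. It follows that a regular family has continuous versions and is tight in $C(\cX_m)$. Within such a family, $\bE\|X\|_\infty\to0$ uniformly as the largest variance tends to zero.

\item The support of a Gaussian element $X$ of $C(\cX)$, with $\cX$ a compact metric space, is the closure of the functions $x\mapsto\bE[zX(x)]$, where $z$ ranges over the closed linear span of the variables $X(x)$ \cite[Section 3.6]{bogachev1998}. By the Hahn--Banach theorem, the support is all of $C(\cX)$ if the covariance kernel $K$ is \emph{strictly positive}, meaning that $\iint K\,d\nu\,d\nu>0$ for every measure $\nu\ne0$.
\end{enumerate}

Next, we introduce the mean-field quantities. For $q\ge0$, let
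\[
\tau(q)=\bE\phi(\sqrt qZ)^2,\qquad \kappa(q)=\bE\phi'(\sqrt qZ)^2,\qquad Q(q)=g^2\tau(q)+\beta^2.
\]
Let $q_*$ be the largest fixed point of $Q$, and define
\begin{equation}\label{chi}
\chi=g^2\kappa(q_*).
\end{equation}
We write $\bar q_j$ for the $j$-th iterate of $Q$ at $0$. The proofs of the four statements in this section are given in the appendix.

\begin{proposition}\label{variance}
The following hold.
\begin{enumerate}[label=\textnormal{(\arabic*)},parsep=0pt]
\item $\kappa$ is strictly decreasing, and $0\le Q'\le g^2\kappa$.
\item $q_*>0$ if and only if $\beta>0$ or $g>1$. In this case $Q(q)>q$ on $(0,q_*)$, and the iterates of $Q$ converge to $q_*$ monotonically and geometrically, uniformly on compact subsets of $(0,\infty)$.
\item If $\beta=0$, then $\chi-1$ has the sign of $g-1$.
\item If $\chi=1$, then $\bar q_j\uparrow q_*$, $g^2\kappa(\bar q_j)\ge1$, and $\Lambda:=\prod_{j\ge1}g^2\kappa(\bar q_j)<\infty$.
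\end{enumerate}
\end{proposition}

\begin{lemma}\label{two sided}
If $h,h'$ are jointly Gaussian and centered, with variances in $[q,R^2]$, then
\[
c_R\|h-h'\|\le\|\phi(h)-\phi(h')\|\le\sqrt{\kappa(q)}\,\|h-h'\|,
\]
where $c_R>0$ depends only on $R$.
\end{lemma}

It is convenient to realize the infinite-width network on one Hilbert space. Let $\cH$ be the $L^2$ space of a sequence of independent standard Gaussian variables, and let $\cG\subset\cH$ be their closed linear span. Fix orthonormal $Z_0,\dots,Z_d\in\cG$ and a linear isometry $\sW$ from $\cH$ into their orthogonal complement in $\cG$. For an initial state $z\in\cH$, put $S_z(\emptyset)=z$ and
\begin{equation}\label{mean field}
h_z(w\Bu)=g\sW S_z(w)+\sum_{i=1}^du_iZ_i+\beta Z_0\in\cG,\qquad S_z(w\Bu)=\phi(h_z(w\Bu)).
\end{equation}
We omit the subscript when $z=0$. The three terms of $h_z(w\Bu)$ lie in orthogonal subspaces, so
\begin{equation}\label{peel}
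\langle h_z(w\Bu),h_{z'}(w'\Bu')\rangle=g^2\langle S_z(w),S_{z'}(w')\rangle+\Bu\cdot\Bu'+\beta^2.
\end{equation}
In particular, $q(w):=\|h(w)\|^2$ satisfies $q(w\Bu)=Q(q(w))+\|\Bu\|_2^2$, with the convention $q(\emptyset)=0$. It is bounded by $R^2:=g^2+d+\beta^2$. For words $w,w'$ of the same length $t\ge1$, induction on $t$ gives three properties.
\begin{enumerate}[label=\textnormal{(P\arabic*)},parsep=0pt,leftmargin=*]
\item $h_z(w)$ and $S_z(w)$ are Lipschitz in $(z,w)$, with a constant depending on $t$.
\item The Gram matrices of $(h_z(w),h_{z'}(w'))$ and $(S_z(w),S_{z'}(w'))$ depend on $(z,z')$ only through its Gram matrix. By (G1) this dependence is Lipschitz, uniformly in $w,w'\in U^t$.
\item If $h_z(w)=\pm h_{z'}(w')$, then $w=\pm w'$ and $z=\pm z'$ with the same sign, because $\phi$ is odd and injective.
\end{enumerate}

Suppose that $h=h(w)$ and $h'=h(w')$ have variances $q,q'>0$ and correlation $\rho$. Appending a zero letter to both words changes the correlation to
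\[
\Psi_{q,q'}(\rho)=\frac{g^2\bE\phi(h)\phi(h')+\beta^2}{\sqrt{Q(q)Q(q')}}.
\]
If $q_*>0$, the Hermite expansion of $\phi(\sqrt{q_*}\,\cdot)$ shows that $\Psi_*:=\Psi_{q_*,q_*}$ has the form
\begin{equation}\label{pgf}
\Psi_*(\rho)=\sum_{k\ge0}b_k\rho^k,\qquad b_k\ge0,\qquad\sum_kb_k=1,\qquad\sum_kkb_k=\chi,
\end{equation}
with $b_k>0$ for some $k\ge2$. Suppose further that $q,q'$ lie in a fixed compact subset of $(0,\infty)$, and let $\rho_j$ be the correlation after $j$ zeros are appended. Then (G1) and Proposition \ref{variance} give
\begin{equation}\label{perturbed}
|\rho_{j+1}-\Psi_*(\rho_j)|\le Ce^{-cj}.
\end{equation}

The next lemma connects (\ref{mean field}) with the finite network. Its second estimate has a relative error, which will be needed for nearby trajectories.

\begin{lemma}\label{finite width}
Fix $\eta>0$, and let $n$ be sufficiently large. Let $\Bz_1,\dots,\Bz_k\in\bR^n$, $k\le n^{1/3}$, have norms at most $2\sqrt n$, and suppose that each $\Bz_j$ is a measurable function of $V,\Bb,W\Bz_1,\dots,W\Bz_{j-1}$. With probability at least $1-e^{-c_\eta n}$, for all $\Bz,\Bz'$ among these vectors and all $\Bu,\Bu'\in U$,
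\begin{align*}
\left|\tfrac1n\Phi_\Bu(\Bz)\cdot\Phi_{\Bu'}(\Bz')-\bE\phi(h)\phi(h')\right|&\le\eta,\\
\tfrac1n\|\Phi_\Bu(\Bz)-\Phi_{\Bu'}(\Bz')\|_2^2&\le\|\phi(h)-\phi(h')\|^2+\eta\|h-h'\|^2.
\end{align*}
Here $(h,h')$ is an auxiliary centered Gaussian pair whose covariance is the Gram matrix of $(g\Bz/\sqrt n,\Bu,\beta)$ and $(g\Bz'/\sqrt n,\Bu',\beta)$.
\end{lemma}

Finally, let $\sA$ be an isonormal process on $\cH$, that is, a linear isometry from $\cH$ into a space of jointly Gaussian centered variables. The infinite-width output is $Y(w)=\sA S(w)$.

\begin{proposition}\label{limit}
For every $T\in\bN$, $y$ converges to $Y$ in distribution in $C(\cX_T)$ as $n\to\infty$.
\end{proposition}

The existence of a prompt of length at most $T$ that satisfies (\ref{goal}) with strict inequality is an open condition on $y\in C(\cX_{T+m})$. By the portmanteau theorem, it is therefore enough to prove universality with $Y$ in place of $y$.

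\section{Universal approximation}

In both the chaotic and the critical case, we extract from the network many independent random functions of the query. In the chaotic case, a prompt selects one of them. In the critical case, it forms a weighted average of them. We first give a criterion for these functions to be rich enough.

\subsection{Universality of Gaussian features}

\begin{lemma}\label{features}
Let $\cX$ be a finite disjoint union of compact cubes. Let $h:\cX\to\cG$ be injective and Lipschitz on each cube, with $h(x)\ne-h(x')$ for all $x,x'\in\cX$. Let $\psi$ be $\phi$ or $\phi'$. If a measure $\nu$ satisfies $\int\psi(h(x))\,d\nu(x)=0$ in $\cH$, then $\nu=0$.
\end{lemma}
\begin{proof}
By (G2), we can regard $h$ as a Gaussian element of $C(\cX)$. The continuous functional $f\mapsto\int\psi(f(x))\,d\nu(x)$ vanishes at $h$ almost surely, and hence on the support of its law. By (G3),
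\[
\int\psi(\lambda\langle z,h(x)\rangle)\,d\nu(x)=0,\qquad z\in\cG,\ \lambda\in\bR.
\]
Every odd Taylor coefficient of $\tanh$ at zero is nonzero, being a nonzero multiple of a Bernoulli number of even index. Expanding in $\lambda$, we obtain $\int\langle z,h(x)\rangle^kd\nu(x)=0$ for all odd $k$ if $\psi=\phi$, and for all even $k\ge0$ if $\psi=\phi'$.

Let $\mu$ and $\check\mu$ be the images of $\nu$ under $h$ and $-h$. These are compactly supported measures on $\cG$. All moments of all continuous linear functionals vanish under $\mu-\check\mu$ in the first case, and under $\mu+\check\mu$ in the second. That measure has zero characteristic functional, so it is zero. Since $h(\cX)$ and $-h(\cX)$ are disjoint, $\mu=0$. Since $h$ is a homeomorphism onto its image, $\nu=0$.
\end{proof}

\subsection{Universality in the chaotic phase}

Fix a nonzero letter $\Be\in U$, on which the constants may now depend. We call words over $\{\Bo,\Be\}$ \emph{binary}. The following lemma shows that a run of $O(\ell)$ zeros makes the states of exponentially many binary words almost equidistant.

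\begin{lemma}\label{decorrelation}
Suppose $\chi>1$. There are constants $c_1,C_1>0$ and vectors $z_1,z_2\in\cH$ with $\|z_1\|^2=\|z_2\|^2>\langle z_1,z_2\rangle\ge0$ such that the following holds. Let $w,w'$ be binary words of length at most $\ell$ that begin and end with $\Be$, and let $(w,j)\ne(w',j')$. Then the Gram matrices of $(S(w\Bo^j),S(w'\Bo^{j'}))$ and $(z_1,z_2)$ differ entrywise by at most $e^{C_1\ell-c_1\min\{j,j'\}}$.
\end{lemma}
\begin{proof}
By Proposition \ref{variance}, $q_*>0$ and $Q(q)\ge\min\{q,q_*\}$. Hence every word $v$ that begins with $\Be$ has $q(v)\in[\underline q,R^2]$, where $\underline q=\min\{\|\Be\|_2^2,q_*\}$. By (G1), $\bE\phi(h)\phi(h')$ is increasing in $\langle h,h'\rangle$, and it vanishes when $\langle h,h'\rangle=0$. So (\ref{peel}) shows that all correlations between binary words are non-negative.

Assume $j\ge j'$, and let $\rho_i$ be the correlation of $h(w\Bo^{j-j'+i})$ and $h(w'\Bo^i)$. We first show that
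\begin{equation}\label{initial angle}
1-\rho_0\ge e^{-C\ell}.
\end{equation}
Write $h=h(w\Bo^{j-j'})$ and $h'=h(w')$. Since $\min_\lambda\|h'-\lambda h\|^2=\|h'\|^2(1-\rho_0^2)$, it suffices to bound $\|h'-\lambda h\|$ from below. If $j>j'$, the last letters are $\Bo$ and $\Be$, so $\|h'-\lambda h\|\ge\|\Be\|_2$.

If $j=j'$, write $w=v\Be$ and $w'=v'\Be$, and remove the longest common suffix from $v\ne v'$. Either the remaining words have different last letters, or one is empty and the other begins with $\Be$. In both cases their states are at distance at least $c$, by Lemma \ref{two sided}. By the same lemma, each restored letter multiplies this distance by at least $gc_R$. Thus $\|h-h'\|\ge e^{-C\ell}$. The common last letter gives $\|h'-\lambda h\|\ge|1-\lambda|\|\Be\|_2$, and so
\[
\|h'-h\|\le\|h'-\lambda h\|+|1-\lambda|R\le(1+R/\|\Be\|_2)\|h'-\lambda h\|.
\]
This proves (\ref{initial angle}).

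Next, (G1) gives
\[
\Psi_{q,q'}'(\rho)=g^2\sqrt{\frac{qq'}{Q(q)Q(q')}}\;\bE\phi'(h)\phi'(h')
\]
for a pair $(h,h')$ with variances $q,q'$ and correlation $\rho$. This is positive and continuous in $(q,q',\rho)$, and equals $\chi$ at $(q_*,q_*,1)$. Since $\Psi_{q,q'}(1)\le1$, we have $1-\Psi_{q,q'}(\rho)\ge\int_\rho^1\Psi'_{q,q'}$. The variances converge to $q_*$ uniformly. Hence there are constants $i_0$, $\eta>0$ and $\chi'>1$ such that
\[
1-\rho_{i+1}\ge c(1-\rho_i)\quad(i<i_0),\qquad 1-\rho_{i+1}\ge\chi'\min\{1-\rho_i,\eta\}\quad(i\ge i_0).
\]
Together with (\ref{initial angle}), this shows that $\rho_i\in[0,1-\eta]$ for all $i\ge C\ell$.

By (\ref{pgf}), $\Psi_*$ is increasing and strictly convex on $[0,1]$, and it has a fixed point $\rho_*\in[0,1)$. The slope of its chord from $\rho_*$ to $\rho$ is strictly increasing in $\rho$ and equals one at $\rho=1$. On $[0,1-\eta]$ this slope therefore lies in $[0,\lambda_0]$ for some $\lambda_0<1$. By (\ref{perturbed}), $|\rho_{i+1}-\rho_*|\le\lambda_0|\rho_i-\rho_*|+Ce^{-ci}$ for $i\ge C\ell$. Hence $|\rho_i-\rho_*|\le e^{C\ell-ci}$ for all $i$. The lemma follows from (G1) if we take $z_1=\phi(h_1)$ and $z_2=\phi(h_2)$, where $h_1,h_2\in\cG$ have variance $q_*$ and correlation $\rho_*$.
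\end{proof}

\begin{theorem}\label{chaotic}
If $\chi>1$, the network (\ref{network}) is $\{\Bo,\Be\}$-universal for every nonzero $\Be\in U$.
\end{theorem}
\begin{proof}
Fix $m,F,\epsilon,\delta$. We proceed in three steps.

\textbf{Step 1}: Compute the joint law of many prompts.

Let $w_1,\dots,w_N$, $N=2^\ell$, be the binary words of length $\ell$. Define $p_i=\Be w_i\Be\Bo^j$, where $j\ge m$. For $x,x'\in\cX_m$ of lengths $t\ge t'$, set
\begin{align*}
K_0(x,x')&=\langle S_{z_1}(x),S_{z_2}(\Bo^{t-t'}x')\rangle,\\
K_1(x,x')&=\tfrac12 1_{\{t=t'\}}\langle S_{z_1}(x)-S_{z_2}(x),S_{z_1}(x')-S_{z_2}(x')\rangle,
\end{align*}
and extend both kernels by symmetry. By (P2), exchanging $z_1$ and $z_2$ does not change these inner products. In particular, $K_0+K_1=\langle S_{z_1}(x),S_{z_1}(x')\rangle$ when $t=t'$.

Remove the last $t$ letters from $p_ix$ and from $p_{i'}x'$. If $(i,t)=(i',t')$, the remaining words coincide. Otherwise they form a pair as in Lemma \ref{decorrelation}. That lemma and (P2) give
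\begin{equation}\label{exchangeable}
\left|\langle S(p_ix),S(p_{i'}x')\rangle-K_0(x,x')-1_{\{i=i'\}}K_1(x,x')\right|\le C_me^{C_1\ell-c_1j}.
\end{equation}
The kernel $K_1$ is positive semi-definite by definition. Averaging (\ref{exchangeable}) over $i,i'$ and letting $j\to\infty$ shows that $K_0+K_1/N$ is positive semi-definite. Since $\ell$ is arbitrary, so is $K_0$. The metrics of both kernels are dominated by that of their sum, which is Lipschitz on each $U^t$. Hence there are independent centered Gaussian elements $\zeta,\xi_1,\xi_2,\dots$ of $C(\cX_m)$, where $\zeta$ has covariance $K_0$ and each $\xi_i$ has covariance $K_1$. By (P1), the processes $Y(p\,\cdot)$, with $p$ ranging over all words, form a regular family. Thus, for fixed $\ell$,
\begin{equation}\label{joint limit}
(Y(p_i\,\cdot))_{i\le N}\to(\zeta+\xi_i)_{i\le N}\quad\text{in distribution in }C(\cX_m)^N\text{ as }j\to\infty.
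\end{equation}

\textbf{Step 2}: Show that $K_1$ is strictly positive.

Since $K_1$ vanishes between different lengths, it suffices to consider a measure $\nu$ on one $U^t$. Then
\[
\iint K_1\,d\nu\,d\nu=\frac12\left\|\int\phi(h_{z_1}(x))\,d\nu(x)-\int\phi(h_{z_2}(x))\,d\nu(x)\right\|^2.
\]
Consider the map on $U^t\sqcup U^t$ that equals $h_{z_1}$ on the first copy and $h_{z_2}$ on the second. The vectors $z_1,z_2$ are nonzero and $z_1\ne\pm z_2$. By (P3), this map satisfies the hypotheses of Lemma \ref{features}. Applying the lemma to the measure $(\nu,-\nu)$ shows that the double integral vanishes only if $\nu=0$.

\textbf{Step 3}: Select a prompt.

By Step 2 and (G3), $\pi(f):=\bP(\|f+\xi_1-F\|_\infty<\epsilon)$ is positive for every $f\in C(\cX_m)$. By dominated convergence,
\[
\bP\Big(\min_{i\le N}\|\zeta+\xi_i-F\|_\infty<\epsilon\Big)=1-\bE(1-\pi(\zeta))^N\to1\quad\text{as }N\to\infty.
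\]
Choose $\ell$ so that this probability exceeds $1-\delta$. The event is open. By (\ref{joint limit}), the same bound holds for $(Y(p_i\,\cdot))_{i\le N}$ with some fixed $j$. By Proposition \ref{limit}, it holds for $(y(p_i\,\cdot))_{i\le N}$ for all large $n$.
\end{proof}

\subsection{Universality at the edge of chaos}

When $\chi=1$, trajectories no longer separate, and the preceding argument is not available. Instead, we add up the effects of many small letters. The number of letters will be very large, so we need the effect of each one with a small relative error. It is given by an exact formula.

Let $\Be$ now be the first coordinate vector of $\bR^d$. For $0\le r<|w|$, let $w^{(r)}$ be the word $w$ without its last $r$ letters, and let $w[r]$ be the first coordinate of the last letter of $w^{(r)}$. The map $h\mapsto\phi(h)$ from $\cG$ to $\cH$ is differentiable, because $\phi''$ is bounded and $\|h^2\|=\sqrt3\|h\|^2$ on $\cG$. So the derivative $J_r(w)=\partial S(w)/\partial w[r]$ exists in $\cH$ and satisfies
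\[
J_0(w)=\phi'(h(w))Z_1,\qquad J_r(w)=g\,\phi'(h(w))\,\sW J_{r-1}(w^{(1)}).
\]
We denote
\[
\dot K(w,w')=\bE\phi'(h(w))\phi'(h(w')),\qquad\Pi_r(w,w')=g^{2r}\prod_{i=0}^r\dot K(w^{(i)},w'^{(i)}).
\]

\begin{lemma}\label{product}
Suppose $r<\min\{|w|,|w'|\}$ and $w[r]=0$. Then
\[
\langle J_r(w),S(w')\rangle=w'[r]\,\Pi_r(w,w').
\]
If also $w'[r]=0$, then $\langle J_r(w),J_{r'}(w')\rangle=1_{\{r=r'\}}\Pi_r(w,w')$ for all $r'<|w'|$.
\end{lemma}
\begin{proof}
We prove the first identity by induction on $r$. Write $J_r(w)=\phi'(h(w))G$, where $G\in\cG$ equals $Z_1$ if $r=0$ and $g\sW J_{r-1}(w^{(1)})$ if $r\ge1$. In the first case $\langle G,h(w')\rangle=w'[0]$. In the second case the induction hypothesis gives
\[
\langle G,h(w')\rangle=g^2\langle J_{r-1}(w^{(1)}),S(w'^{(1)})\rangle=g^2w'[r]\,\Pi_{r-1}(w^{(1)},w'^{(1)}).
\]
Taking $w'=w$ shows that $\langle G,h(w)\rangle=0$ in both cases. Gaussian integration by parts then yields
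\[
\bE\big[G\phi'(h(w))\phi(h(w'))\big]=\langle G,h(w')\rangle\,\dot K(w,w'),
\]
which is the first identity. The second follows by differentiating it in $w'[r']$ at a word with $w'[r]=0$.
\end{proof}

\begin{theorem}\label{critical}
If $\chi=1$, the network (\ref{network}) is $U$-universal.
\end{theorem}
\begin{proof}
Fix $m$. For $N\ge2$, let $I=\{m,2m,\dots,Nm\}$ and $T=(N+1)m$. We use prompts of the form
\begin{equation}\label{soft prompt}
p=(\alpha_{T-1}\Be)\cdots(\alpha_2\Be)(\alpha_1\Be)\,\Be,\qquad\alpha_k=0\text{ for }k\notin I,
\end{equation}
and compare them with the reference prompt $o=\Bo^{T-1}\Be$. All limits below are taken as $N\to\infty$, and constants may depend on $m$.

\textbf{Step 1}: Find a dense class of functions.

Choose $z_*\in\cH$ with $\|z_*\|^2=\tau(q_*)$. For $x,x'\in\cX_m$ of lengths $t,t'$, define $L(x,x')=0$ if $t\ne t'$, and otherwise
\[
L(x,x')=g^{2t}\prod_{i=0}^t\bE\big[\phi'(h_{z_*}(\Be x_{1:i}))\,\phi'(h_{z_*}(\Be x'_{1:i}))\big].
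\]
Each factor is the product of the two means plus a covariance kernel. Let $\mu(x)=\prod_{i<t}\bE\phi'(h_{z_*}(\Be x_{1:i}))>0$. By the Schur product theorem, for any measure $\nu$ on $U^t$,
\[
\iint L\,d\nu\,d\nu\ge g^{2t}\left\|\int\phi'(h_{z_*}(\Be x))\,\mu(x)\,d\nu(x)\right\|^2.
\]
By (P3) and $\Be\ne-\Be$, Lemma \ref{features} applies to $x\mapsto h_{z_*}(\Be x)$. Hence $L$ is strictly positive. Write $L\nu=\int L(x,\cdot)\,d\nu(x)$. A measure $\nu'$ that annihilates every $L\nu$ annihilates $L\nu'$, and so is zero. By the Hahn--Banach theorem, the functions $L\nu$ with $\nu\ne0$ are dense in $C(\cX_m)$.

\textbf{Step 2}: Control the nonlinear effect of the prompt.

For $k\in I$, define
\[
L_p(x,x')=1_{\{t=t'\}}\Pi_t(ox,px'),\qquad\Lambda_k(p)=\prod_{i=1}^kg^2\dot K(o^{(i)},p^{(i)}).
\]
Then $\Pi_{k+t}(ox,px')=\Lambda_k(p)L_p(x,x')$ when $t=t'$. Since $q(o^{(i)})=\bar q_{T-i}$, Proposition \ref{variance} gives $1\le\Lambda_k(o)\le\Lambda$. Fix $A>0$. We claim that, uniformly over the prompts (\ref{soft prompt}) with $|\alpha_k|\le A/(k\log N)$ for all $k$,
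\begin{equation}\label{three limits}
\sup_{x\in\cX_m}\|S(px)-S(ox)\|\to0,\qquad\|L_p-L\|_\infty\to0,\qquad\max_{k\in I}\left|\frac{\Lambda_k(p)}{\Lambda_k(o)}-1\right|\to0.
\end{equation}

For $1\le i<T$, let $D_i=\|h(p^{(i)})-h(o^{(i)})\|^2$ and $D_i'=q(p^{(i)})-\bar q_{T-i}$, and put $D_T=D_T'=0$. Since $Q$ is increasing, $D_i'\ge0$. Lemma \ref{two sided} and the bound $Q'\le g^2\kappa$ give
\[
D_i\le g^2\kappa(\bar q_{T-i-1})D_{i+1}+\alpha_i^2,\qquad D_i'\le g^2\kappa(\bar q_{T-i-1})D_{i+1}'+\alpha_i^2.
\]
Therefore
\begin{equation}\label{energy}
\max\{D_i,D_i'\}\le\Lambda\sum_{k\ge i}\alpha_k^2\le\frac{CA^2}{i\log^2N}.
\end{equation}
In particular, $\|S(p^{(1)})-S(o^{(1)})\|\to0$, and the Gram matrix of these two states tends to that of $(z_*,z_*)$. The first two limits in (\ref{three limits}) follow from (P1), (P2) and (G1).

The covariance matrix of $(h(o^{(i)}),h(p^{(i)}))$ differs entrywise from that of $(h(o^{(i)}),h(o^{(i)}))$ by at most $D_i+D_i'$. Also $g^2\dot K(o^{(i)},o^{(i)})\ge1$. By (G1) and (\ref{energy}), for large $N$,
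\[
\left|\log\frac{\Lambda_k(p)}{\Lambda_k(o)}\right|\le C\sum_{i=1}^{T-1}\frac{A^2}{i\log^2N}\le\frac{CA^2}{\log N},
\]
which proves the third limit.

\textbf{Step 3}: Realize $L\nu$ by a law of large numbers.

Fix a measure $\nu\ne0$ on $\cX_m$, and define
\[
f_k=\int J_{k+|x|}(ox)\,d\nu(x)\in\cH,\qquad k\in I.
\]
For $x,x'$ of lengths $t,t'$, we have $1\le k+t-t'\le T-1$ and $(px')[k+t]=\alpha_{k+t-t'}$. The elements of $I$ are $m$ apart, so this letter vanishes unless $t=t'$. For the same reason, $k+t=k'+t'$ with $k,k'\in I$ forces $(k,t)=(k',t')$. Lemma \ref{product} now gives
\begin{equation}\label{coefficients}
\langle f_k,S(px')\rangle=\alpha_k\Lambda_k(p)\,L_p\nu(x'),\qquad\langle f_k,f_{k'}\rangle=1_{\{k=k'\}}\Lambda_k(o)\sigma_N^2,
\end{equation}
where $L_p\nu=\int L_p(x,\cdot)\,d\nu(x)$ and $\sigma_N^2=\iint L_o\,d\nu\,d\nu$. By (\ref{three limits}), $\sigma_N^2\to\iint L\,d\nu\,d\nu>0$. So, for large $N$, the variables $\gamma_k=\sA f_k/\|f_k\|$ are independent standard Gaussians. We choose
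\[
\alpha_k=\sqrt{\frac\pi2}\,\frac{\sigma_N}{\sqrt{\Lambda_k(o)}}\,\omega_k\sgn\gamma_k,\qquad\omega_k=\frac{1/k}{\sum_{l\in I}1/l},\qquad k\in I.
\]
Then $|\alpha_k|\le A/(k\log N)$ for a constant $A$ depending on $\nu$. In particular, $p$ is a word over $U$ for large $N$, and (\ref{three limits}) applies to every pattern of signs.

Let $\Delta(x)=S(px)-S(ox)$, and let $P$ be the orthogonal projection onto the span of the $f_k$. Using (\ref{coefficients}) for $p$ and for $o$, we obtain
\[
Y(px)-Y(ox)=L_p\nu(x)\cdot\sqrt{\frac\pi2}\sum_{k\in I}\omega_k|\gamma_k|\frac{\Lambda_k(p)}{\Lambda_k(o)}+\sA\big(\Delta(x)-P\Delta(x)\big).
\]
We have $\sum_k\omega_k=1$, $\sum_k\omega_k^2\to0$ and $\bE|\gamma_k|=\sqrt{2/\pi}$. By Chebyshev's inequality and (\ref{three limits}), the first term tends to $L\nu$ uniformly, in probability. For each fixed pattern of signs, the second term is a Gaussian process independent of $(\gamma_k)_{k\in I}$. These processes form a regular family by (P1), and their variances tend to zero uniformly by (\ref{three limits}). Conditioning on $(\gamma_k)_{k\in I}$ and applying (G2), we conclude that
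\begin{equation}\label{lln}
\|Y(p\,\cdot)-Y(o\,\cdot)-L\nu\|_\infty\to0\quad\text{in probability}.
\end{equation}

\textbf{Step 4}: Approximate the target.

Fix $F,\epsilon,\delta$. The processes $Y(o\,\cdot)$, $N\ge2$, form a regular family. Hence one compact subset of $C(\cX_m)$ contains $F-Y(o\,\cdot)$ with probability greater than $1-\delta/2$, for every $N$. By Step 1, this set is covered by finitely many open balls of radius $\epsilon/2$ with centers $L\nu_1,\dots,L\nu_M$, where each $\nu_i\ne0$. Choose $N$ so that, with probability greater than $1-\delta/2$, the norm in (\ref{lln}) is less than $\epsilon/2$ for all the $M$ corresponding prompts. With probability greater than $1-\delta$, one of these prompts satisfies $\|Y(p\,\cdot)-F\|_\infty<\epsilon$. Proposition \ref{limit} completes the proof.
\end{proof}

\begin{remark}
The harmonic weights in Step 3 balance two quantities. The useful effect of the prompt is of order $\sum_k|\alpha_k|$, while the nonlinear damping is controlled by $\sum_kk\alpha_k^2$. With equal weights, the second quantity is comparable to the square of the first. With weights proportional to $1/k$, it is smaller by a factor of order $\log N$.
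\end{remark}

\section{Prompt length bounds and limits of prompting}

We now show that the results of the previous section are sharp in several respects. We begin with the length of binary prompts. On a finite set of queries, the construction of Theorem \ref{chaotic} matches the counting bound up to a constant factor.

\begin{theorem}\label{length}
Suppose $\chi>1$ and $\Be\in U$ is nonzero. There is a constant $C_*=C_*(g,\beta,d,\Be)$ with the following property. Let $\cD$ be a set of $M$ nonempty words, let $\delta\in(0,1)$, and let $\epsilon>0$ be sufficiently small depending on $\cD$ and $\delta$. For all large $n$, with probability at least $1-\delta$, every $F:\cD\to[-1,1]$ has a binary prompt $p$ such that
\[
\max_{x\in\cD}|y(px)-F(x)|\le\epsilon,\qquad|p|\le C_*M\log(1/\epsilon).
\]
Conversely, for any choice of weights, binary prompts of length at most $T$ can achieve this accuracy for all such $F$ only if $T\ge M\log_2(1/\epsilon)-1$.
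\end{theorem}
\begin{proof}
Choose $m$ with $\cD\subseteq\cX_m$. We use the prompts $p_i$ from the proof of Theorem \ref{chaotic}, with $\ell=\lceil2M\log_2(1/\epsilon)\rceil$ and $j=\lceil(C_1+1)\ell/c_1\rceil$. They have the stated length. Let $\Sigma'$ and $\Sigma$ be the covariance matrices of $(Y(p_ix))$ and $(\zeta(x)+\xi_i(x))$, indexed by $i\le N=2^\ell$ and $x\in\cD$. Since $K_1$ is strictly positive, the smallest eigenvalue of $\Sigma$ is at least some $\lambda_\cD>0$ that does not depend on $N$. By (\ref{exchangeable}),
\[
\|\Sigma^{-1/2}(\Sigma'-\Sigma)\Sigma^{-1/2}\|_{\mathrm F}\le\lambda_\cD^{-1}\,2^\ell M\,C_me^{-\ell}\to0\quad\text{as }\epsilon\to0.
\]
In particular, $\Sigma'$ is nonsingular for small $\epsilon$. The total variation distance between the two centered Gaussian laws is at most $3/2$ times this Frobenius norm \cite[Theorem 1.1]{devroye2018}, so it also tends to zero.

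Choose $B$ so that $\|\zeta\|_\infty\le B$ with probability at least $1-\delta/2$. The restriction of $\xi_i$ to $\cD$ has a positive continuous density. Hence, given such a $\zeta$ and any $f\in[-1,1]^\cD$, the events $\max_\cD|\zeta+\xi_i-f|<\epsilon/2$ are independent and have probability at least $c_{\cD,\delta}\epsilon^M$. Take an $\epsilon/2$-net of $[-1,1]^\cD$ with at most $(3/\epsilon)^M$ points. Since $N\ge\epsilon^{-2M}$, the conditional probability that some point of the net is missed by all $i$ is at most
\[
(3/\epsilon)^M\exp(-c_{\cD,\delta}\epsilon^{-M})\to0.
\]
For small $\epsilon$, the open event that no point is missed thus has probability greater than $1-\delta$ for $Y$. Proposition \ref{limit} gives the first claim. For the converse, there are fewer than $2^{T+1}$ prompts, and at least $\epsilon^{-M}$ cubes of side $2\epsilon$ are needed to cover $[-1,1]^M$.
\end{proof}

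Next, we consider the ordered phase. Here the infinite-width limit alone would only exclude prompts of bounded length. The following theorem excludes all prompts.

\begin{theorem}\label{ordered}
Suppose $\chi<1$. For all large $n$, with probability at least $1-e^{-cn}$ over $(W,V,\Bb)$, any letters $\Bu,\Bu'\in U$ at distance $r=\|\Bu-\Bu'\|_2\in(0,1/4]$ satisfy
\begin{equation}\label{equicontinuity}
\bE_\Ba\sup_p|y(p\Bu)-y(p\Bu')|\le Cr\log(1/r)+2/\sqrt n,
\end{equation}
where $p$ ranges over words of all lengths. Consequently, for any $\delta\in(0,1)$ there is $F\in C(\cX_1)$ with $\|F\|_\infty\le1$ such that, for all large $n$, with probability at least $1-\delta$, no prompt satisfies (\ref{goal}) with $\epsilon=1/2$.
\end{theorem}
\begin{proof}
We show that the set of reachable states has small metric entropy.

\textbf{Step 1}: Prove contraction along fixed words.

Choose $q_0\ge0$ and $\lambda\in(0,1)$ with $g^2\kappa(q_0)<\lambda^2$, where $q_0<q_*$ if $\beta>0$, and $q_0=0$ if $\beta=0$. This is possible by Proposition \ref{variance}. Take $\eta>0$ so small that $g^2(\kappa(q_0)+\eta)\le\lambda^2$ and, if $\beta>0$, that $Q(q)\ge q+2g^2\eta$ on $[0,q_0]$.

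Fix words $w,x$ with $|wx|\le n^{1/4}$. Let $\Bz=\Bs(w)$. Let $\Bz'$ be either $\Bo$ or $\Bs(w)+\Bv$, for a fixed $\Bv$ with $\|\Bv\|_2\le1$. Lemma \ref{finite width} applies to the states along $w$ together with the two trajectories started at $\Bz,\Bz'$ and driven by $x$. On its event, the variances $q_j$ of the auxiliary Gaussians along either trajectory satisfy $q_{j+1}\ge Q(q_j)-g^2\eta$. Hence $q_j\ge q_0$ after a bounded number of steps. By Lemmas \ref{finite width} and \ref{two sided}, each later step multiplies the squared distance between the trajectories by at most $\lambda^2$. Each earlier step multiplies it by at most $g^2(1+\eta)$. Thus, for a constant $C_0\ge1$, with probability at least $1-e^{-cn}$,
\begin{equation}\label{fixed contraction}
\|\Phi_x(\Bz)-\Phi_x(\Bz')\|_2\le C_0\lambda^{|x|}\|\Bz-\Bz'\|_2.
\end{equation}

\textbf{Step 2}: Pass to all words of logarithmic length.

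With probability at least $1-e^{-cn}$, we have $\|W\|_2\le3$ and $\|V\|_2\le2\sqrt n$ \cite{vershynin2018}. On this event, the chain rule gives a constant $B\ge1$ such that, for $|x|=t$, the map $\Phi_x$ and its Jacobian are $B^t$-Lipschitz, and $x\mapsto\Phi_x(\Bz)$ is $B^t\sqrt n$-Lipschitz in the sup-norm. Choose integers $t_1,t_2=O(\log n)$ and a radius $r_n$ with
\[
C_0\lambda^{t_1}\le\frac1{16\sqrt n},\qquad r_n=\frac{B^{-t_1}}{16\sqrt n},\qquad C_0\lambda^{t_2}\sqrt n\le\frac{r_n}4.
\]
Let $\Bv_1,\dots,\Bv_n$ be the coordinate vectors of $\bR^n$. For any constant $A$, the words of length at most $t_1+t_2$ have an $n^{-A}$-net of size $e^{O(\log^2n)}$. We apply (\ref{fixed contraction}) and a union bound over this net. The quantities $B^{t_1+t_2}$, $\lambda^{-t_1-t_2}$ and $1/r_n$ are bounded by powers of $n$, so for large $A$ the discretization error is absorbed by doubling $C_0$. With probability at least $1-e^{-cn}$, for all $|wx|\le t_1+t_2$ and $i\le n$,
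\begin{align}
\|\Bs(wx)-\Bs(x)\|_2&\le2C_0\lambda^{|x|}\sqrt n,\label{forget}\\
\|\Phi_x(\Bs(w)+r_n\Bv_i)-\Phi_x(\Bs(w))\|_2&\le2C_0\lambda^{|x|}r_n.\label{columns}
\end{align}

\textbf{Step 3}: Pass to words of any length.

Let $|w|=t_2$ and $|x|=t_1$. By (\ref{columns}) and Taylor's formula, each column of the Jacobian of $\Phi_x$ at $\Bs(w)$ has norm at most $2C_0\lambda^{t_1}+B^{t_1}r_n\le3/(16\sqrt n)$. The operator norm of this Jacobian is therefore at most $3/16$. Since $B^{t_1}r_n\le1/16$, the map $\Phi_x$ is $\frac12$-Lipschitz on the ball of radius $r_n$ around $\Bs(w)$.

For any word $v$, let $\bar v$ consist of its last $\min\{|v|,t_2\}$ letters. We claim that
\begin{equation}\label{truncate}
\|\Bs(v)-\Bs(\bar v)\|_2\le r_n.
\end{equation}
For $|v|\le t_1+t_2$, this follows from (\ref{forget}). A longer word has the form $vx$ with $|x|=t_1$ and $|v|>t_2$. By induction on the length and (\ref{forget}),
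\[
\|\Bs(vx)-\Bs(\overline{vx})\|_2\le\|\Phi_x(\Bs(v))-\Phi_x(\Bs(\bar v))\|_2+\|\Bs(\bar vx)-\Bs(\overline{vx})\|_2\le\frac{r_n}2+\frac{r_n}2.
\]

\textbf{Step 4}: Bound the output.

Let $\cR=\{\Bs(w):|w|\le t_2\}$, with the metric $\|\Bz-\Bz'\|_2/\sqrt n$. Given $(W,V,\Bb)$, this is the metric of the Gaussian process $\Bz\mapsto\Ba\cdot\Bz$. For $\varepsilon\in(0,1/2]$, choose $t=O(\log(1/\varepsilon))$ with $2C_0\lambda^t\le\varepsilon/2$. By (\ref{forget}), every point of $\cR$ is within $\varepsilon/2$ of the state of a word of length at most $t$. Discretizing the letters of such words with mesh $\varepsilon B^{-t}/2$ gives $\log\cN(\varepsilon)\le C\log^2(1/\varepsilon)$.

The words $\overline{p\Bu}$ and $\overline{p\Bu'}$ differ only in the last letter, so their states are at distance at most $2r$ in $\cR$. Now (\ref{equicontinuity}) follows from (G2), (\ref{truncate}) and $\bE\|\Ba\|_2\le1$.

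Finally, fix $\Bu,\Bu'$ with $Cr\log(1/r)\le\delta/2$, and take a continuous $F:U\to[-1,1]$ with $F(\Bu)=1$ and $F(\Bu')=-1$. A prompt with error at most $1/2$ would satisfy $|y(p\Bu)-y(p\Bu')|\ge1$. By Markov's inequality, such a prompt exists with probability at most $\delta$ for large $n$.
\end{proof}

The remaining case is that of a finite alphabet at the critical point.

\begin{theorem}\label{finite critical}
If $\chi=1$ and $\cA\subset U$ is finite, the network (\ref{network}) is not $\cA$-universal.
\end{theorem}
\begin{proof}
We may enlarge $\cA$ so that it contains $\Bo$ and a nonzero letter. For any word $v$, induction gives $q(v\Bu_1\cdots\Bu_i)\ge\bar q_i+\|\Bu_i\|_2^2$. Let $\theta<1$ be the maximum of $\kappa(q+\|\Bu\|_2^2)/\kappa(q)$ over $q\in[0,q_*]$ and nonzero $\Bu\in\cA$. If a word $x$ over $\cA$ has $k$ nonzero letters, then Lemma \ref{two sided} and Proposition \ref{variance} give, for all words $v,v'$,
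\begin{equation}\label{nonzero letters}
\|S(vx)-S(v'x)\|^2\le\Lambda\theta^k\|S(v)-S(v')\|^2.
\end{equation}
Runs of zeros also erase the past, at the polynomial rate known at the edge of chaos \cite{hayou2019}:
\begin{equation}\label{zero letters}
\|S(v\Bo^j)-S(\Bo^j)\|^2\le C/j.
\end{equation}
To check this, note that a sequence $a_j\in[0,C]$ with $a_{j+1}\le a_j-ca_j^2+Ce^{-cj}$ is $O(1/j)$. If $\beta=0$, then $g=1$, $S(\Bo^j)=0$ and $Q(q)\le q-cq^2$ on $[0,R^2]$, so we take $a_j=q(v\Bo^j)$. If $\beta>0$, we take $a_j=1-\rho_j$, where $\rho_j$ is the correlation of $h(v\Bo^j)$ and $h(\Bo^j)$. For $k\ge2$ and $|\rho|\le1$, we have $1-\rho^k\le k(1-\rho)-(1-\rho)^2$. Hence (\ref{pgf}) gives $1-\Psi_*(\rho)\le(1-\rho)-c(1-\rho)^2$, and (\ref{perturbed}) gives the required recursion. Since the two variances converge geometrically to $q_*$, (\ref{zero letters}) follows.

Let $\varepsilon\in(0,1/2]$. Read a word $w$ over $\cA$ backwards until $k$ nonzero letters have been read, or $j$ consecutive zeros have been read, or the word ends. Let $\bar w$ be the resulting suffix. By (\ref{nonzero letters}) and (\ref{zero letters}), $\|S(w)-S(\bar w)\|\le\varepsilon$ for some $k=O(\log(1/\varepsilon))$ and $j=O(\varepsilon^{-2})$. There are at most $(|\cA|(j+1))^{k+1}$ such suffixes. So the states of all words over $\cA$ satisfy $\log\cN(\varepsilon)\le C_\cA\log^2(1/\varepsilon)$. By (G2), $B:=\bE\sup_w|Y(w)|<\infty$, where $w$ ranges over these words.

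Consider the constant target $F=4B+1$ on $\cX_1$ and $\epsilon=1/2$. A successful prompt must have $y(p\Bo)\ge4B$. For fixed $T$, the existence of such a prompt over $\cA$ with $|p|\le T$ is a closed condition. By Proposition \ref{limit} and Markov's inequality, the limit superior of its probability is at most $1/4$, whatever $T$ is.
\end{proof}

Combining Theorems \ref{chaotic}, \ref{critical}, \ref{ordered} and \ref{finite critical} gives the classification.

\begin{corollary}
The network (\ref{network}) is $U$-universal if and only if $\chi\ge1$. For a finite alphabet $\cA$ that contains $\Bo$ and a nonzero letter, it is $\cA$-universal if and only if $\chi>1$. When $\beta=0$, these conditions are $g\ge1$ and $g>1$, respectively.
\end{corollary}

\section{Conclusions}

We have shown that a wide Gaussian tanh network, with no trained parameter, is universal under prompting exactly when it is at or beyond the edge of chaos. Beyond the edge, two letters suffice, and on finite query sets the prompts have optimal length up to a constant factor as the error tends to zero. On the edge, real-valued prompts are strictly more powerful than prompts over a finite alphabet.

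Several questions remain. Our universality theorems give no bound on the width, and the binary prompt is selected from exponentially many candidates. It would be interesting to obtain polynomial width together with an efficient search. At the critical point, Theorem \ref{finite critical} does not exclude prompts whose length grows with the width. Finally, our negative results concern the standard scaling of the readout, under which outputs are of order one. They do not cover an output gain that diverges with the width.

\appendix

\section*{Proof of Proposition \ref{variance}}

The function $\phi'$ is even, positive and strictly decreasing on $[0,\infty)$, so $\kappa$ is strictly decreasing. Since $\phi(x)^2$ increases with $|x|$, we have $Q'\ge0$. With $h=\sqrt qZ$, (G1) gives $\tau'(q)=\bE[\phi'(h)^2+\phi(h)\phi''(h)]\le\kappa(q)$, because $\phi\phi''\le0$. This proves the first part.

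Since $\phi(x)/x$ is strictly decreasing in $|x|$, the ratio $Q(q)/q$ decreases strictly to zero. Its limit at $q=0$ is infinite if $\beta>0$, and equals $g^2$ if $\beta=0$. Hence a positive fixed point exists exactly when $\beta>0$ or $g>1$. It is then unique, and $Q(q)-q$ has the sign of $q_*-q$ for $q>0$. As $Q$ is increasing, its iterates converge monotonically to $q_*$, uniformly on compact subsets of $(0,\infty)$. The inequality $x\phi'(x)<\phi(x)$ for $x>0$ gives $q\tau'(q)=\bE[h\phi(h)\phi'(h)]<\tau(q)$. Thus $Q'(q_*)<1$, and the convergence is geometric.

Let $\beta=0$. If $g\le1$, then $q_*=0$ and $\chi=g^2$. If $g>1$, the Gaussian Poincar\'e inequality, which is strict for non-affine functions, gives $q_*=g^2\tau(q_*)<g^2q_*\kappa(q_*)$. So $\chi>1$.

Finally, let $\chi=1$. If $\beta=0$, then $\bar q_j=q_*=0$ for all $j$. If $\beta>0$, then $\bar q_j$ increases geometrically to $q_*$. In both cases $1\le g^2\kappa(\bar q_j)\le1+Ce^{-cj}$, because $\kappa$ is decreasing and Lipschitz. \hfill$\square$

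\section*{Proof of Lemma \ref{two sided}}

For the lower bound, choose $M=M(R)$ so that the event $E=\{\max(|h|,|h'|)>M\}$ has probability at most $1/12$. By the Cauchy--Schwarz inequality, $\bE[(h-h')^21_E]\le\sqrt{3\bP(E)}\,\|h-h'\|^2\le\frac12\|h-h'\|^2$. Outside $E$, we have $|\phi(h)-\phi(h')|\ge\phi'(M)|h-h'|$. So $c_R=\phi'(M)/\sqrt2$ works.

The upper bound is trivial if $q=0$. Otherwise, let $h,h'$ have standard deviations $r,r'$ and correlation $\rho$. Let $a_k$ and $a_k'$ be the coefficients of $\phi(r\,\cdot)$ and $\phi(r'\,\cdot)$ in the orthonormal Hermite basis. Then
\[
\|\phi(h)-\phi(h')\|^2=\bE(\phi(rZ)-\phi(r'Z))^2+2\sum_ka_ka_k'(1-\rho^k).
\]
The first term is at most $(r-r')^2\bE[Z^2\phi'(\sqrt qZ)^2]$. This is at most $(r-r')^2\kappa(q)$ by Chebyshev's association inequality, since the two factors are monotone in $|Z|$ in opposite directions. For the second term, we use $0\le1-\rho^k\le k(1-\rho)$ and $\sum_kka_k^2=r^2\kappa(r^2)$. By the Cauchy--Schwarz inequality, that term is at most $2(1-\rho)rr'\kappa(q)$. The claim follows from $\|h-h'\|^2=(r-r')^2+2(1-\rho)rr'$. \hfill$\square$

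\section*{Proof of Lemma \ref{finite width}}

Apply the Gram--Schmidt procedure to $\Bz_1,\dots,\Bz_k$. Whenever a vector lies in the span already constructed, add a measurably chosen unit vector orthogonal to that span. We obtain orthonormal $\Bv_1,\dots,\Bv_k$, where $\Bv_j$ is a function of $V,\Bb,W\Bv_1,\dots,W\Bv_{j-1}$. Given these variables, the restriction of $W$ to the orthogonal complement of $\Bv_1,\dots,\Bv_{j-1}$ keeps its original Gaussian law, by induction and rotational invariance. Hence
\[
\Gamma=(\sqrt nW\Bv_1,\dots,\sqrt nW\Bv_k,V,\Bb)
\]
has independent standard Gaussian entries. For $\Bz$ in the span of the $\Bv_j$, we have $\Phi_\Bu(\Bz)=\phi(\Gamma\theta)$, where
\[
\theta=\big((g\,\Bv_j\cdot\Bz/\sqrt n)_{j\le k},\Bu,\beta\big).
\]
The vectors $\theta,\theta'$ associated with $(\Bz,\Bu)$ and $(\Bz',\Bu')$ have bounded norms, and their Gram matrix is the covariance of $(h,h')$.

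For deterministic $\theta,\theta'$ in this bounded ball and a unit vector $\omega$, consider the following functions of a row $\gamma$ of $\Gamma$:
\[
\phi(\gamma\cdot\theta)\phi(\gamma\cdot\theta'),\qquad\left((\gamma\cdot\omega)\int_0^1\phi'\big(\gamma\cdot(\theta+t(\theta'-\theta))\big)\,dt\right)^2.
\]
Both are bounded in absolute value by $1+(\gamma\cdot\omega)^2$. By Bernstein's inequality \cite{vershynin2018}, their averages over the rows are within $\eta/2$ of their expectations, except with probability $Ce^{-c_\eta n}$. The parameters $(\theta,\theta',\omega)$ have an $n^{-2}$-net of size $e^{o(n)}$. Both functions are $C(1+\|\gamma\|_2)^3$-Lipschitz in the parameters, and all rows have norm at most $\sqrt n$ except with probability $e^{-cn}$. Hence, with the stated probability, the averages are within $\eta$ of the expectations for all parameters simultaneously. The first function gives the first estimate. The second, with $\omega$ parallel to $\theta'-\theta$ and after multiplication by $\|\theta-\theta'\|_2^2$, gives the second estimate. \hfill$\square$

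\section*{Proof of Proposition \ref{limit}}

Fix a finite set of words that is closed under taking prefixes, and apply Lemma \ref{finite width} to their states in order of length. By (\ref{peel}), (G1) and induction on the length, $\Bs(w)\cdot\Bs(w')/n\to\langle S(w),S(w')\rangle$ in probability for all $w,w'$ in the set. Given $(W,V,\Bb)$, the process $y$ is centered Gaussian with covariance $\Bs(w)\cdot\Bs(w')/n$. So its finite-dimensional distributions converge to those of $Y$.

With probability tending to one, $\|W\|_2\le3$ and $\|V\|_2\le2\sqrt n$. On this event, $w\mapsto\Bs(w)/\sqrt n$ is bounded and Lipschitz on each $U^t$, $t\le T$, with constants independent of $n$. The conditional laws of $y$ then form a regular family, and (G2) gives tightness. \hfill$\square$

\end{document}
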